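# The exact worst-case price of re-optimization in Lagrange-dual $H_\infty$ predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article studies the $H_\infty$ predictive control scheme of Wu, Guo, Li and Chen, which re-solves the Lagrange dual of a minimax problem at every step with a fixed disturbance energy $\alpha$. The online problem is taken with non-strict inequalities, and an exact minimizer is assumed to be returned whenever it is feasible. Let $J$ be its optimal value at some time, after which the disturbance has energy at most $\alpha$. Freezing the gain keeps the remaining output energy at most $J$, and is safe if the ellipsoid level is at least $J$. We prove that continued re-optimization stays feasible and safe, with output energy at most $\frac43J$, if the ellipsoid level exceeds $\frac43J$. Over all plants and all such times, $4/3$ is the best constant in both places. In particular, re-optimization can violate a constraint that the frozen gain respects. At time zero and from the zero state, the best constant is $5/4$. No other positive weights improve on $4/3$, and no smooth increasing convex penalty on the squared attenuation level reduces it to $5/4$.

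## I. Introduction

Predictive control based on linear matrix inequalities (LMIs) is a common way to combine disturbance attenuation with time-domain constraints, both from models and from data. A feedback gain and a quadratic storage function are computed at the current state, used for one step, and computed again. The new solution improves on the old one whenever the old one is still feasible. It is therefore natural to expect the moving horizon controller to be at least as good as a static design.

Several schemes of this kind are available. In [1], a bound on a quadratic cost has been minimized online, with the optimal value serving as a Lyapunov function. In [2], [3], the attenuation level $\gamma$ has been minimized instead, and a dissipation constraint has been introduced to preserve attenuation under switching. In [4], the two objectives have been combined through the Lagrange dual of a minimax problem with energy-bounded disturbances. In [5], Wu, Guo, Li and Chen have given a data-driven version. Their Theorem 2 bounds the closed-loop gain by $\sup_t\gamma_t$, assuming that the online problem stays feasible and its solutions stay bounded. Their simulations favor the moving horizon design over the static one.

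Stronger guarantees are known when the controller keeps account of the disturbance energy. In [6], recursive feasibility and non-increasing levels $\gamma_t$ have been proved, provided that the energy forecast falls at each step by at least the energy just spent. In [7], [8], following [9], the unconstrained minimax problem has been treated by re-optimizing the multiplier with the remaining energy.

The scheme of [5] does no such accounting. A disturbance can move the state, cause the optimizer to raise $\gamma_t$, and then exploit the higher level. To our knowledge, the resulting loss has not been quantified. The contributions of this article are as follows.

(1) For positive weights and exact online minimization, we give an explicit margin on the ellipsoid level that ensures recursive feasibility. Under this margin we bound $\gamma_t$ and the output energy. The bounds are independent of the plant order and hold with or without the dissipation constraint.

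(2) We construct plants that approach these bounds. For the weights of the Lagrange dual, the worst loss against the static guarantee is exactly $4/3$ when measured from an arbitrary time. It is exactly $5/4$ when measured from time zero at rest. The same constants are the exact margins needed for constraint satisfaction.

(3) We show that changing the penalty on $\gamma^2$ can gain little. Measured from an arbitrary time, every choice of positive weights has worst-case loss at least $4/3$. Every smooth increasing convex penalty has worst-case loss above $5/4$.

Section II states the scheme, an assumption and a lemma. Section III proves the guarantees, constructs the plants and establishes sharpness. Section IV evaluates a two-state example, and Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $x^+$ is the successor of $x$. For symmetric matrices, $>$ and $\ge$ refer to the definite and semidefinite orders. A matrix is Schur if its spectral radius is less than one. A run *from rest* has $x(0)=0$.

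## II. Problem formulation

Consider the system
$$
x^+=Ax+Bu+Ew,\qquad y_1=C_1x+D_1u+E_1w,\qquad y_2=C_2x+D_2u, \tag{1}
$$
with the constraints
$$
|y_{2m}(t)|\le y_{2m,\max},\qquad m=1,\dots,q_2. \tag{2}
$$
The true matrices $(A,B,E)$ lie in a set $\Pi$. In [5], $\Pi$ consists of the systems compatible with input-state-disturbance data. Our upper bounds allow any $\Pi$, and in our examples $\Pi$ is a single system.

Fix an ellipsoid level $\sigma_s>0$ and a symmetric matrix $\Lambda$ with $\Lambda_{mm}\le y_{2m,\max}^2$. A *certificate* is a triple $(P,K,\gamma)$, with $P>0$ and $\gamma>0$, that satisfies
$$
\|y_1\|^2+(x^+)^TPx^+\le x^TPx+\gamma^2\|w\|^2 \tag{3}
$$
for $u=Kx$, all $x,w$ and all systems in $\Pi$, together with
$$
(C_2+D_2K)P^{-1}(C_2+D_2K)^T\le\Lambda/\sigma_s . \tag{4}
$$
These are the conditions that the LMIs of [5] are designed to enforce. We take them in non-strict form so that minima can be attained.

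Put $Q=P^{-1}$, $L=KQ$ and $\theta=\gamma^{-2}$. By Schur complements, (3) and (4) are equivalent to
$$
\begin{bmatrix}Q&*&*&*\\0&\theta I&*&*\\AQ+BL&\theta E&Q&*\\C_1Q+D_1L&\theta E_1&0&I\end{bmatrix}\ge0,\qquad
\begin{bmatrix}Q&*\\C_2Q+D_2L&\Lambda/\sigma_s\end{bmatrix}\ge0,
$$
where $*$ is filled in by symmetry. Hence the certificates form a convex set in $(Q,L,\theta)$.

Let $\rho=r_2/r_1>0$ be the ratio of the weights in [5]. At time $t$, the scheme solves
$$
\min_{\text{certificates}}\ x(t)^TPx(t)+\rho\gamma^2 \tag{5}
$$
subject to
$$
x(t)^TPx(t)\le\sigma_s \tag{6}
$$
and, for $t\ge1$, the dissipation constraint
$$
x(t)^TPx(t)\le x(t)^TP_{t-1}x(t)+\Delta_{t-1}. \tag{7}
$$
It obtains $(P_t,K_t,\gamma_t)$ and applies $u(t)=K_tx(t)$. Here $\Delta_0=0$ and
$$
\sigma_t=x(t)^TP_tx(t),\qquad J_t=\sigma_t+\rho\gamma_t^2,\qquad \Delta_t=\Delta_{t-1}+x(t)^TP_{t-1}x(t)-\sigma_t . \tag{8}
$$
In the notation of [5], $\Delta_t=p_0-p_t$. We also consider the scheme with (7) omitted. By (4) and (6), feasibility at time $t$ implies (2) at time $t$.

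**Assumption 1.** Whenever the online problem is feasible, its minimum is attained and the scheme uses a minimizer.

For $\beta>0$, define the following infima over all certificates:
$$
\gamma_*=\inf\gamma,\qquad V_\beta(x)=\inf\,(x^TPx+\beta\gamma^2). \tag{9}
$$
The Lagrange dual for disturbances of energy at most $\alpha$ corresponds to $\rho=\alpha$. Suppose in this case that the gain is frozen at time $t_0$ and that $\sum_{t\ge t_0}\|w(t)\|^2\le\alpha$. Summing (3) gives
$$
\sum_{t\ge t_0}\|y_1(t)\|^2\le J_{t_0},\qquad\text{and (2) holds for all } t\ge t_0 \text{ if } \sigma_s\ge J_{t_0}. \tag{10}
$$
We call (10) the *static guarantee*. The problem is to determine how much of it survives re-optimization. The following lemma limits the level that the optimizer can select.

**Lemma 1.** Suppose that the minimizer at time $t$ satisfies (6) strictly, and also (7) if it is imposed. Then $\gamma_t^2\le\gamma_*\sqrt{J_t/\rho}$.

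**Proof:** Take any certificate $(\tilde Q,\tilde L,\tilde\theta)$, and combine it with the minimizer using the weights $\epsilon$ and $1-\epsilon$. The result has $Q\ge(1-\epsilon)P_t^{-1}$, so $x(t)^TQ^{-1}x(t)\le\sigma_t/(1-\epsilon)$. It is therefore feasible for small $\epsilon$. With $\theta_t=\gamma_t^{-2}$, optimality gives
$$
J_t\le\frac{\sigma_t}{1-\epsilon}+\frac{\rho}{\theta_t+\epsilon(\tilde\theta-\theta_t)} .
$$
Equality holds at $\epsilon=0$, so the derivative of the right side is nonnegative there. That derivative is $J_t-\rho\gamma_t^4\tilde\theta$. Thus $\gamma_t^4\le\tilde\gamma^2J_t/\rho$, and we take the infimum over $\tilde\gamma$. $\square$

For the lower bounds, we also replace $\rho\gamma^2$ in (5) by $g(\gamma^2)$. A *penalty* is a $C^2$ function $g$ on $(0,\infty)$ with $g'>0$ and $g''\ge0$.

## III. Main results

We first bound the closed loop for every plant. We then construct plants whose closed loop can be followed explicitly, and use them to show that the bounds are sharp.

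### A. Closed-loop guarantees

**Theorem 1:** Let Assumption 1 hold, let the scheme be feasible up to time $t_0$, and let $\sum_{t\ge t_0}\|w(t)\|^2\le\alpha$. Define $\bar\gamma$ as follows:

- Case A: if $t_0=0$, or (7) is omitted, or $\Delta_{t_0}>0$, put $\bar\gamma=\gamma_*$.
- Case B: otherwise, put $\bar\gamma=\gamma_{t_0}$.

Set
$$
R=\sqrt{J_{t_0}}+\frac{\bar\gamma\alpha}{2\sqrt\rho},\qquad \Phi=R^2-\rho\bar\gamma^2 .
$$
If $\sigma_s>\Phi$, then the online problem is feasible and (2) holds for all $t\ge t_0$. Moreover,
$$
\sup_{t\ge t_0}\gamma_t^2\le\frac{\bar\gamma R}{\sqrt\rho},\qquad \sum_{t\ge t_0}\|y_1(t)\|^2\le\Phi . \tag{11}
$$

**Proof:** Put $Y_t=\sum_{i=t_0}^{t-1}\|y_1(i)\|^2$ and $S_t=J_{t_0}+\sum_{i=t_0}^{t-1}\gamma_i^2\|w(i)\|^2$. We prove by induction that the problem at time $t$ is feasible and that
$$
\text{(a) } J_t+Y_t\le S_t,\qquad
\text{(b) } \gamma_t^2\le\bar\gamma\sqrt{S_t/\rho},\qquad
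\text{(c) } \sqrt{S_t}\le\sqrt{J_{t_0}}+\frac{\bar\gamma}{2\sqrt\rho}\sum_{i=t_0}^{t-1}\|w(i)\|^2 .
$$

At $t=t_0$, (a) and (c) are equalities, and $\sigma_{t_0}\le J_{t_0}-\rho\bar\gamma^2\le\Phi<\sigma_s$. Hence (b) follows from Lemma 1 in Case A. In Case B it follows from $\rho\gamma_{t_0}^2\le J_{t_0}$.

Assume the claims up to time $t$. By (b),
$$
S_{t+1}=S_t+\gamma_t^2\|w(t)\|^2\le\Big(\sqrt{S_t}+\frac{\bar\gamma\|w(t)\|^2}{2\sqrt\rho}\Big)^2 .
$$
This proves (c) at $t+1$, so $S_{t+1}\le R^2$. Let $\hat\sigma=x(t+1)^TP_tx(t+1)$. From (3) and (a),
$$
\hat\sigma+\rho\gamma_t^2+Y_{t+1}\le S_{t+1}. \tag{12}
$$
We claim that
$$
\hat\sigma+Y_{t+1}\le S_{t+1}-\rho\bar\gamma^2\le\Phi. \tag{13}
$$
In Case A this follows from (12) and $\gamma_t\ge\gamma_*$. In Case B, summing (3) from $t_0$ to $t$ and using (8) gives
$$
\hat\sigma+Y_{t+1}+\Delta_t-\Delta_{t_0}\le S_{t+1}-\rho\gamma_{t_0}^2 .
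$$
Since $\Delta_t\ge0=\Delta_{t_0}$, (13) follows again.

By (13), the old certificate satisfies (6) at time $t+1$. If (7) is imposed, it satisfies (7) because $\Delta_t\ge0$. The problem is thus feasible, and $J_{t+1}\le\hat\sigma+\rho\gamma_t^2$. With (12), this proves (a).

If $\sigma_{t+1}\ge\hat\sigma$, then $\gamma_{t+1}\le\gamma_t$, and (b) persists because $S_{t+1}\ge S_t$. If $\sigma_{t+1}<\hat\sigma$, Lemma 1 applies. It gives (b) because $\gamma_*\le\bar\gamma$ and $J_{t+1}\le S_{t+1}$. This completes the induction, and (11) follows from (b), (c) and (13). $\square$

**Corollary 1.** Let $\rho=\alpha$ in Theorem 1. Then $\Phi\le\frac43J_{t_0}$. If also $t_0=0$ and $x(0)=0$, then $\Phi=\frac54J_0$, and the bound on $\gamma_t^2$ is $\frac32\gamma_*^2$.

**Proof:** Expanding the squares shows that
$$
\Phi=\tfrac43J_{t_0}-\tfrac13\big(\sqrt{J_{t_0}}-\tfrac32\bar\gamma\sqrt\alpha\big)^2 .
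$$
From rest, $J_0=\alpha\gamma_*^2$. $\square$

The next lemma shows that (7) offers no protection in a run from rest. Call a certificate *improving* at time $t\ge1$ if its objective value at $x(t)$ is at most that of $(P_{t-1},K_{t-1},\gamma_{t-1})$.

**Lemma 2.** Run the scheme from rest with any penalty $g$. If the certificates used at times $1,\dots,t-1$ were improving, then every improving certificate at time $t$ satisfies (7).

**Proof:** From rest, $\gamma_0=\gamma_*$. An improving certificate at time $i$ satisfies $x(i)^TP_{i-1}x(i)-x(i)^TPx(i)\ge g(\gamma^2)-g(\gamma_{i-1}^2)$. Summing these inequalities gives
$$
\Delta_{t-1}+x(t)^TP_{t-1}x(t)-x(t)^TPx(t)\ge g(\gamma^2)-g(\gamma_*^2)\ge0. \tag{14}
$$
This is (7). $\square$

**Remark 1:** Suppose that Theorem 1 applies with $t_0=0$ and $x(0)=0$. Every certificate used is then improving, and every improving certificate satisfies (6) by (12). Lemma 2 therefore gives $J_t=V_\rho(x(t))$ for all $t$.

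### B. Plants with nearly lossless closed loops

To approach (11), we need near equality in Lemma 1 and in (3) along the whole run. One slow unstable mode will provide the first. Faster modes, driven by the disturbance with alternating signs, will provide the second. We analyze them by the classical separation of time scales [10], and prove the estimates that we use.

Fix a number $\gamma_*>1$ and put $\theta_*=\gamma_*^{-2}$. Lemma 3 will show that this number agrees with (9). Consider the plants
$$
Fx^+=x+bu+ew_1,\qquad y_1=(u,\ \gamma_*w_2), \tag{15}
$$
with scalar $u,w_1,w_2$ and no constrained output. The matrix $F$ is diagonal with distinct entries in $(0,1)$, and the vector $b$ has no zero entry. Let $Q_\theta$ be the Pick matrix defined by
$$
Q_\theta=FQ_\theta F^T+bb^T-\theta ee^T. \tag{16}
$$
It is affine and non-increasing in $\theta$. Call $(F,b,e)$ *admissible* if $Q_{\theta_*}>bb^T$. For $0\le\theta\le\theta_*$, we then put
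$$
P_\theta=Q_\theta^{-1},\qquad K_\theta=-b^TP_\theta,\qquad M_\theta=F^{-1}(I+bK_\theta).
$$

**Lemma 3.** Let $(F,b,e)$ be admissible.

(i) For $0<\theta\le\theta_*$, the triple $(P_\theta,K_\theta,\theta^{-1/2})$ is a certificate and $M_\theta$ is Schur.

(ii) Every certificate $(P,K,\theta^{-1/2})$ has $\theta\le\theta_*$ and $P\ge P_\theta$. If $x^TPx=x^TP_\theta x$, then $Kx=K_\theta x$.

**Proof:** Let $Z=Q_\theta-bb^T=FQ_\theta F^T-\theta ee^T>0$. Completing squares in $w_1$ and then in $u$ gives
$$
\begin{aligned}
u^2+\max_{w_1}\big[(x^+)^TP_\theta x^+-w_1^2/\theta\big]
&=u^2+(x+bu)^TZ^{-1}(x+bu)\\
&=x^TP_\theta x+(1+b^TZ^{-1}b)(u-K_\theta x)^2 .
\end{aligned} \tag{17}
$$
Together with $\gamma_*^2\le1/\theta$, this proves (3). Suppose that $M_\theta x=\mu x$ for a complex $x\ne0$ and $|\mu|\ge1$. Then (3) with $w=0$ forces $K_\theta x=0$ and $|\mu|=1$. This would make $\mu$ an eigenvalue of $F^{-1}$, which is impossible. Thus (i) holds.

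For (ii), taking $x=0$ and $w_1=0$ in (3) gives $\theta\le\theta_*$. Let $Q=P^{-1}$. For any vector $\nu$, take $x=Q\nu$, $w_1=\theta e^T\nu$, $w_2=0$ and $u=Kx$. Put $m=\nu^T(Q+\theta ee^T)\nu$, which equals $x^TPx+w_1^2/\theta$. By Cauchy–Schwarz and (3),
$$
m=\nu^T(x+ew_1)=\nu^T(Fx^+-bu)\le\sqrt{\nu^T(FQF^T+bb^T)\nu}\,\sqrt m .
$$
Hence $Q+\theta ee^T\le FQF^T+bb^T$. Subtracting (16) and iterating gives $Q-Q_\theta\le F^k(Q-Q_\theta)(F^T)^k\to0$, so $P\ge P_\theta$.

Finally, $P\ge P_\theta$ and (3) show that the left side of (17) is at most $x^TPx$ when $u=Kx$. If $x^TPx=x^TP_\theta x$, this forces $Kx=K_\theta x$. $\square$

By Lemma 3, every minimizer of $x^TPx+g(\gamma^2)$ over all certificates yields
$$
\theta=\arg\min_{0<\theta\le\theta_*}\big[x^TP_\theta x+g(1/\theta)\big],\qquad \sigma=x^TP_\theta x,\qquad u=K_\theta x. \tag{18}
$$
The minimum in (18) is attained at a unique point. Indeed, $x^TP_\theta x$ is convex in $\theta$, while $g(1/\theta)$ has second derivative at least $2g'(1)$ and tends to infinity as $\theta\to0$.

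Assumption 1 also holds for these plants, because replacing $(P,K)$ by $(P_\theta,K_\theta)$ preserves (6) and (7) and does not raise the objective. By Lemma 2 and induction, a run from rest follows (18) as long as the resulting $\sigma_t$ is at most $\sigma_s$. This is true with or without (7), and for every choice of minimizers.

**Adding a slow mode.** For small $h>0$, define the *extension* of an admissible triple by
$$
F^h=\operatorname{diag}(\sqrt{1-h},F),\qquad b^h=(\sqrt h,\ b),\qquad e^h=(\sqrt h,\ e).
$$
Equation (16) gives
$$
Q^h_\theta=\begin{bmatrix}1-\theta&\sqrt h\,q^T\\ \sqrt h\,q&Q_\theta\end{bmatrix},\qquad q=(I-\sqrt{1-h}\,F)^{-1}(b-\theta e).
$$
The extension is therefore admissible for small $h$. Write its variables as
$$
x=(a,\sqrt h\,z),\qquad P_\theta^hx=(p,\sqrt h\,\pi),\qquad u=\sqrt h\,v,\qquad w_1=\sqrt h\,\omega .
$$
Under the gain $K_\theta^h$, they satisfy
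$$
a=(1-\theta)p+hq^T\pi,\quad z=qp+Q_\theta\pi,\quad v=-p-b^T\pi,\quad x^TP^h_\theta x=ap+hz^T\pi, \tag{19}
$$
$$
\sqrt{1-h}\,a^+=a+h(v+\omega),\qquad Fz^+=z+bv+e\omega . \tag{20}
$$
By (19), $p$, $\pi$ and $v$ are linear in $(a,z)$. Their coefficients are smooth in $\theta\in[0,\theta_*]$ and in $h$, including at $h=0$.

At $h=0$ we have $p=a/(1-\theta)$ and $(I-F)q=b-\theta e$. Consequently
$$
v+p=K_\theta(z-qp),\qquad F(z^+-qp)=(z-qp)+b(v+p)+e(\omega-\theta p). \tag{21}
$$
This is the closed loop of the original triple, driven by $\omega-\theta p$. Its static gain from $w_1$ to $u$ is
$$
d(\theta)=K_\theta(I-M_\theta)^{-1}F^{-1}e .
$$
For fixed $a,\theta,\omega$, equation (21) reads $z^+-\bar z=M_\theta(z-\bar z)$ with a unique equilibrium $\bar z$. At that equilibrium, $v$ equals
$$
\bar v=-p+d(\theta)(\omega-\theta p),\qquad p=a/(1-\theta). \tag{22}
$$

Applying (3) at an equilibrium shows that $|d(\theta)|\le\theta^{-1/2}$. The key fact is that one plant can nearly attain this bound for a whole interval of levels.

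**Lemma 4.** Let $\Theta\subset(0,\theta_*]$ be a compact interval and let $\epsilon>0$. Some admissible triple satisfies $|d(\theta)-\theta^{-1/2}|<\epsilon$ for all $\theta\in\Theta$.

**Proof:** We compute the static gain of an extension. Set $a^+=a$ and $z^+=z$ in (20), and divide the first equation by $h$. This gives a linear system for $(a,z)$ whose coefficients are continuous up to $h=0$. At $h=0$ it reduces to $z=\bar z$ and $a/2+\bar v+\omega=0$. Using (22), we obtain
$$
\bar v=-T_\theta(d(\theta))\,\omega,\qquad T_\theta(d)=\frac{(1+\theta)d+2}{1+\theta+2\theta d}.
$$
The denominator is at least $(1-\sqrt\theta)^2>0$, so the limiting system is nonsingular. The static gain of the extension thus tends to $-T_\theta(d(\theta))$ uniformly on $\Theta$. Replacing $e^h$ by $-e^h$ preserves admissibility and reverses the sign of the gain.

Let $\mathcal D$ be the closure, in the uniform norm on $\Theta$, of the static gains of admissible triples. It contains $0$, the gain of the triple with no states. By the preceding paragraph and continuity, $T$ maps $\mathcal D$ into itself. A direct calculation gives
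$$
\frac{1-\sqrt\theta\,T_\theta(d)}{1+\sqrt\theta\,T_\theta(d)}
=\Big(\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big)^2\,\frac{1-\sqrt\theta\,d}{1+\sqrt\theta\,d}.
$$
The iterates of $0$ therefore converge uniformly on $\Theta$ to $\theta^{-1/2}$, which must lie in $\mathcal D$. $\square$

We now let the optimizer vary $\theta$. Let $\theta(a)$ minimize $a^2/(1-\theta)+g(1/\theta)$ over $(0,\theta_*]$. The *reduced model* is
$$
\frac{da}{d\tau}=\frac a2+\bar v+\omega,\qquad a(0)=0, \tag{23}
$$
where $\bar v$ is given by (22) with $\theta=\theta(a)$.

**Lemma 5.** Fix an admissible triple. Let $\omega$ be Lipschitz on $[0,\tau_f]$ with $\omega(0)=0$, and suppose that (23) has a solution on this interval. Apply (18) to the extension from rest, with $w_1(t)=\sqrt h\,\omega(th)$. Then, uniformly for $th\le\tau_f$,
$$
a_t=a(th)+O(h),\quad \theta_t=\theta(a(th))+O(h),\quad v_t=\bar v(th)+O(h),\quad z_t=O(1).
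$$

**Proof:** The function minimized in (18) is uniformly strongly convex. By (19), its $\theta$-derivative is locally Lipschitz in $(a,z,h)$, uniformly in $\theta$. The minimizer is therefore locally Lipschitz in $(a,z,h)$, and it equals $\theta(a)$ at $h=0$.

Let $\bar z(a,\omega)$ be the equilibrium of (21) for $\theta=\theta(a)$. It is locally Lipschitz, and $\bar z(0,0)=0$. Put $\zeta_t=z_t-\bar z(a_t,\omega(th))$, so that $\zeta_0=0$.

Suppose that $|a_i-a(ih)|\le1$ and $\|\zeta_i\|\le1$ for all $i\le t$. The variables then lie in a compact set independent of $h$ and $t$. Equations (19)–(21) give
$$
a_{i+1}-a_i=O(h),\qquad \zeta_{i+1}=M_{\theta(a_i)}\zeta_i+O(h).
$$
Let $H_\theta>0$ solve $H_\theta-M_\theta^TH_\theta M_\theta=I$. The matrix $M_{\theta(a_i)}$ contracts the norm defined by $H_{\theta(a_i)}$ by a uniform factor less than one. Consecutive norms differ by a factor $1+O(h)$. Hence $\zeta_i=O(h)$ for $i\le t+1$, when $h$ is small.

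It follows that
$$
a_{i+1}=a_i+h\big[a_i/2+\bar v(a_i,\omega(ih))+\omega(ih)\big]+O(h^2).
$$
This is Euler's method for (23) with local error $O(h^2)$. The discrete Gronwall inequality gives $a_i-a(ih)=O(h)$ for $i\le t+1$. For small $h$, the supposed bounds thus hold at $t+1$ as well. Induction completes the proof. $\square$

The map $\lambda\mapsto(\lambda-1)\sqrt{g'(\lambda)}$ is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$. Denote its inverse by $\lambda(a)$, and define
$$
G(a)=2\int_0^a\sqrt{g'(\lambda(a'))}\,da',\qquad \Psi(a)=a^2+G(a).
$$
The next lemma shows that disturbance energy of about $G(a)$ raises the slow state to $a$ with almost no response from the controller. Bringing the state back then costs about $\Psi(a)$.

**Lemma 6.** Fix a penalty $g$ and numbers $0\le a_1<a_2$, $\beta>0$ and $\epsilon>0$. There exist an admissible plant (15) with $1<\gamma_*<1+\epsilon$, times $t_1<t_2<t_3$, and a disturbance with $w_2=0$, such that the following holds. For every $\sigma_s\ge\Psi(a_2)+\epsilon$, the run from rest satisfies
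$$
\begin{gathered}
V_\beta(x(t_1))\approx(a_1+\sqrt\beta)^2,\qquad \gamma_{t_i}^2\approx\lambda(a_i)\quad(i=1,2),\\
\sum_{t\ge t_1}\|w(t)\|^2\approx G(a_2)-G(a_1),\qquad
\sum_{t<t_1}u(t)^2\approx0,\qquad \sum_{t_1\le t<t_3}u(t)^2\approx\Psi(a_2),
\end{gathered} \tag{24}
$$
where $\approx$ means that the two sides differ by at most $\epsilon$. Moreover,
$$
\sigma_t+\sum_{i<t}u(i)^2\le\Psi(a_2)+\epsilon\qquad(t\le t_3). \tag{25}
$$
If $a_1=0$, then $t_1=0$.

**Proof:** First consider (23) with the ideal gain $d(\theta)=\theta^{-1/2}$. Write $\gamma^2=1/\theta(a)$ and $s=\sqrt{g'(\gamma^2)}$. Put $a_*=(\gamma_*^2-1)\sqrt{g'(\gamma_*^2)}$, which tends to zero as $\gamma_*\to1$. Minimizing over $\theta$ gives $\gamma^2=\max\{\gamma_*^2,\lambda(a)\}$ for $a\ge0$. For $a\ge a_*$ we therefore have
$$
a=(\gamma^2-1)s,\qquad p=\gamma^2s=a+s,\qquad \theta p=s .
$$

*Ascent.* Apply $\omega=(1+\gamma)s$ until $a=a_2$. For $a\ge a_*$, (22) and (23) give
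$$
\bar v=0,\qquad \frac{da}{d\tau}=\tfrac12(1+\gamma)^2s,\qquad \omega^2\,d\tau=2s\,da=dG .
$$
For $0\le a\le a_*$, both $\gamma$ and $\omega$ are constant, $0\le\bar v\le\gamma\omega$, and $da/d\tau\ge2\sqrt{g'(1)}$. This initial segment contributes $O(a_*)$ to $\int\omega^2$ and to $\int\bar v^2$. Let $\tau_1$ and $\tau_2$ be the times at which $a_1$ and $a_2$ are reached.

*Descent.* Apply $\omega=0$ until $a$ returns to $a_*$, at a time $\tau_3$. Now
$$
\bar v=-\gamma(1+\gamma)s,\qquad \frac{da}{d\tau}=-\tfrac12(1+\gamma)^2s,\qquad \bar v^2\,d\tau=-2(a+s)\,da=-d\Psi .
$$

In the reduced model, $\sigma=ap$. Along the curve $a=(\lambda-1)s$, $s^2=g'(\lambda)$, we have $s\,da=s^2d\lambda+a\,ds$. Integrating from $\lambda=1$ gives
$$
a(a+s)+g(\lambda)-g(1)=\Psi(a).
$$
Hence $\sigma\le\Psi(a)$ for $a\ge a_*$, and $\sigma\le\Psi(a_*)$ for $0\le a\le a_*$. Thus $\sigma+\int_0^\tau\bar v^2\le\Psi(a_2)+O(a_*)$ throughout.

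The reduced value of $V_\beta$ at $\tau_1$ is $\min_{0<\theta\le\theta_*}[a_1^2/(1-\theta)+\beta/\theta]$. It tends to $(a_1+\sqrt\beta)^2$ as $\gamma_*\to1$. We can therefore fix $\gamma_*$ so that the integral forms of (24) and (25) hold with error at most $\epsilon/3$.

Next, replace the jumps of $\omega$ at $0$ and $\tau_2$ by short linear ramps. Replace the ideal gain by one from Lemma 4, with $\Theta=[\theta(a_2+1),\theta_*]$. The vector field is locally Lipschitz in $a$ and affine in $\omega$. By Gronwall's inequality, the two changes can be made small enough to add an error of at most $\epsilon/3$.

Finally, apply Lemma 5 with $t_i=\lfloor\tau_i/h\rfloor$, and set $w=0$ from time $t_3$ on. As $h\to0$, the sums converge to the corresponding integrals. The values $\sigma_t$ and $V_\beta$ converge by (19). A small $h$ thus gives (24) and (25) for the feedback (18). By (25), $\sigma_t\le\sigma_s$ up to time $t_3$, so the scheme follows (18). $\square$

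### C. Sharpness of the guarantees

For the linear penalty $g(\lambda)=\rho\lambda$, we have
$$
\lambda(a)=1+a/\sqrt\rho,\qquad G(a)=2\sqrt\rho\,a,\qquad \Psi(a)=(a+\sqrt\rho)^2-\rho . \tag{26}
$$
The three theorems below hold with or without (7), and for every choice of minimizers. In Theorems 2 and 4, $\sigma_s$ is any sufficiently large number.

**Theorem 2:** Let $\rho,\alpha,\epsilon>0$ and $J\ge\rho$, and put $R=\sqrt J+\alpha/(2\sqrt\rho)$. There exist an unconstrained plant with $\gamma_*=1$, a run from rest, and a time $t_0$ in Case A such that $|J_{t_0}-J|<\epsilon$, $\sum_{t\ge t_0}\|w(t)\|^2\le\alpha$, and
$$
\sup_{t\ge t_0}\gamma_t^2>\frac R{\sqrt\rho}-\epsilon,\qquad \sum_{t\ge t_0}\|y_1(t)\|^2>R^2-\rho-\epsilon .
$$
If $J=\rho$, then $t_0=0$. In particular, the output energy bounds $\frac43J_{t_0}$ and $\frac54J_0$ of Corollary 1 are sharp.

**Proof:** Apply Lemma 6 with $\beta=\rho$, $a_1=\sqrt J-\sqrt\rho$, and $a_2$ slightly smaller than $R-\sqrt\rho$. Then $G(a_2)-G(a_1)<\alpha$. Take $t_0=t_1$, so that $J_{t_0}=V_\rho(x(t_0))$. With a small enough tolerance in Lemma 6, the inequalities follow from (24) and (26). If $a_1>0$, then $\gamma_{t_0}>\gamma_*$, so $\Delta_{t_0}>0$ by (14).

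Dividing $y_1$ by $\gamma_*$ rescales $P$ and $\gamma^2$ by the same factor, which is arbitrarily close to one. This preserves the trajectory and normalizes $\gamma_*$ to $1$.

For $\rho=\alpha$, the choice $J=\frac94\alpha$ gives $R^2-\rho=\frac43J$. The choice $J=\alpha$ gives $R^2-\rho=\frac54J$. $\square$

**Remark 2:** Consider runs from rest with total disturbance energy at most $\alpha$ and sufficiently large $\sigma_s$. By Theorems 1 and 2, the supremum of the output energy over plants with a given $\gamma_*>0$ that satisfy Assumption 1 is exactly
$$
\gamma_*^2\Big(\alpha+\frac{\alpha^2}{4\rho}\Big).
$$
The static design guarantees $\gamma_*^2\alpha$. For fixed weights, the ratio of the two is unbounded as $\alpha$ grows.

The additional output energy can also be turned into a violation of (2).

**Theorem 3:** Let $\rho=\alpha$ and $1\le c<4/3$. There exist a plant with one constrained output, a level $\sigma_s$, a run from rest and a time $t_0$ such that
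$$
\sigma_s>cJ_{t_0},\qquad \sum_{t\ge t_0}\|w(t)\|^2\le\alpha,
$$
and the scheme violates (2) at a time $N>t_0$. The online problem is feasible at all times before $N$. If $c<5/4$, one can take $t_0=0$. In contrast, the frozen gain $K_{t_0}$ satisfies (2) for every disturbance with this energy bound.

**Proof:** Take $a_1=\sqrt\alpha/2$, or $a_1=0$ for the claim with $t_0=0$. For a small $\delta>0$, choose $a_2$ so that $G(a_2)-G(a_1)=\alpha-2\delta^2$. Apply Lemma 6 with $\beta=\alpha$ and $\epsilon=\delta^2/4$. Put $t_0=t_1$ and $N=t_3$.

Add states $r\in\mathbb R^N$ and $\xi\in\mathbb R$, and replace the outputs, as follows:
$$
r_1^+=u,\qquad r_{k+1}^+=r_k\ \ (k<N),\qquad \xi^+=\gamma_*w_2,\qquad y_1=(r_N,\xi),\qquad y_2=\ell^T(r,\xi).
$$
The unit vector $\ell$ is chosen below. Set
$$
y_{2,\max}^2=\Lambda=\sigma_s=\Psi(a_2)+\delta^2/2 .
$$

We first show that the optimizer behaves as before. Since
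$$
\|y_1\|^2+\|r^+\|^2+(\xi^+)^2=\|r\|^2+\xi^2+u^2+\gamma_*^2w_2^2, \tag{27}
$$
the matrix $\operatorname{diag}(P_\theta,I)$ and the input $u=K_\theta x$ satisfy (3) for $0<\theta\le\theta_*$. They satisfy (4) because $\|\ell\|=1$.

Conversely, the state $X=(x,r,\xi)$ obeys
$$
x+ew_1=Fx^+-br_1^+,\qquad r_k=r_{k+1}^+\ \ (k<N),\qquad (r_N,\xi)=y_1 .
$$
These equations have the form $X+\hat ew_1=\hat FX^+-\hat by_1$. The matrix $\hat F$ is Schur, since it is block triangular with $F$ and a nilpotent matrix on the diagonal. The solution of (16) for $(\hat F,\hat b,\hat e)$ is $\operatorname{diag}(Q_\theta,I)$.

The Cauchy–Schwarz argument of Lemma 3 now shows that every certificate has $P\ge\operatorname{diag}(P_\theta,I)$. Taking $X=0$ and $w_1=0$ in (3) then gives $\theta\le\theta_*$. By (17) and (27), every minimizer over all certificates yields the $\theta$ and $u$ of (18). The only change is that $\|r\|^2+\xi^2$ is added to $\sigma$.

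Apply the disturbance $w_1$ of Lemma 6. Let $w_2(N-1)=\delta/\gamma_*$, and let $w_2=0$ at all other times. The energy from time $t_0$ on is at most $\alpha-2\delta^2+\epsilon+\delta^2<\alpha$. For $t<N$, the term added to $\sigma_t$ is $\sum_{i<t}u(i)^2$. By (25) and Lemma 2, the scheme is feasible and produces the inputs of Lemma 6 at all these times, whatever $\ell$ is.

Choose $\ell$ parallel to $(r(N),\xi(N))$. Then
$$
y_2(N)^2=\sum_{i<N}u(i)^2+\delta^2\ge\Psi(a_2)+\tfrac34\delta^2>y_{2,\max}^2 .
$$
By (24), $J_{t_0}$ is within $2\epsilon$ of $(a_1+\sqrt\alpha)^2$. As $\delta\to0$, the ratio $\sigma_s/J_{t_0}$ tends to $4/3$ for $a_1=\sqrt\alpha/2$, and to $5/4$ for $a_1=0$. The statement on the frozen gain is (10). $\square$

**Remark 3:** Algorithm 1 of [5] relaxes (6) when the online problem becomes infeasible. This cannot prevent the violation in Theorem 3. The first infeasible time is $N$, and $y_2(N)$ does not depend on $u(N)$.

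We finally consider changes to the objective. The benchmark is $V_\alpha(x(t_0))$, the best output energy bound that a certificate can provide from the current state.

**Theorem 4:** Fix $\alpha>0$ and any penalty $g$. There exist unconstrained plants, with $\gamma_*$ arbitrarily close to $1$, that admit a run from rest and a time $t_0$ with
$$
\sum_{t\ge t_0}\|w(t)\|^2\le\alpha,\qquad \sum_{t\ge t_0}\|y_1(t)\|^2>\tfrac54V_\alpha(x(t_0)).
$$
If $g(\lambda)=\rho\lambda$, for any $\rho>0$, then $5/4$ can be replaced by any $c<4/3$.

**Proof:** The function $G$ is an increasing bijection of $[0,\infty)$. Define $m_k\ge0$ by $G(\sqrt\alpha\,m_k)=k\alpha$, so that $m_0=0$. Apply Lemma 6 with $\beta=\alpha$, $a_1=\sqrt\alpha\,m_k$ and $a_2$ slightly below $\sqrt\alpha\,m_{k+1}$. Put $t_0=t_1$. The ratio of the output energy to $V_\alpha(x(t_0))$ can then be made to exceed any number below
$$
\frac{m_{k+1}^2+k+1}{(m_k+1)^2}.
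$$
Suppose that all these fractions are at most $5/4$. Then $m_{k+1}^2\le\frac54(m_k+1)^2-(k+1)$ for every $k$. Rounding upward at each step, we obtain the following upper bounds for $m_1,\dots,m_8$:
$$
0.5,\quad 0.91,\quad 1.25,\quad 1.53,\quad 1.74,\quad 1.84,\quad 1.76,\quad 1.24 .
$$
The next step gives $m_9^2\le\frac54(2.24)^2-9<0$, a contradiction.

For the linear penalty, take $a_1=\sqrt\alpha/2$ and $a_2$ slightly below $a_1+\alpha/(2\sqrt\rho)$. Put $\kappa=\sqrt{\rho/\alpha}$. Then $V_\alpha(x(t_0))$ approaches $\frac94\alpha$. By (26), the output energy in (24) approaches
$$
\alpha\Big(\frac54+\kappa+\frac1{2\kappa}+\frac1{4\kappa^2}\Big).
$$
This convex function of $\kappa$ has its minimum $3\alpha$ at $\kappa=1$. $\square$

Together with Corollary 1 and Remark 1, Theorem 4 shows that the Lagrange weight $\rho=\alpha$ minimizes the worst-case ratio among all positive weights, for runs from rest with large $\sigma_s$.

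**Remark 4:** The examples fit the setting of [5]. They are stabilizable. Substituting $u=\tilde u+\sum_ix_i$ makes $(C_1,A)$ observable, because the entries of $F$ are distinct, and it changes neither $P$, $\gamma$ nor the state trajectory. The pair $(A,[B\ E])$ is controllable. There are therefore input-state-disturbance data of full row rank, for which $\Pi$ is a single system. The loss occurs even with perfect data.

## IV. Numerical Example

The order of the plants in Lemma 6 grows as the tolerance shrinks, but much of the loss appears with two states. The values below are obtained analytically from the reduced model. Let $\rho=\alpha=1$ and consider
$$
x_1^+=\frac{x_1+\sqrt h\,(u+w_1)}{\sqrt{1-h}},\qquad x_2^+=\frac{10}9(x_2+u)-w_1,\qquad y_1=(u,\gamma_*w_2). \tag{28}
$$
This is the extension of $(F,b,e)=(0.9,1,-0.9)$. That triple is admissible for every $\gamma_*>1$, since $Q_\theta=(1-0.81\theta)/0.19>1$ for $\theta<1$. With $\lambda=1/\theta$, its static gain is $d=19\lambda/(10\lambda+9)$.

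For $a\ge a_*$ we have $\lambda=1+a$ and $\bar v=-\lambda+d(\omega-1)$. During the ascent, take $\omega=1+\lambda/d$, so that $\bar v=0$. For $1\le\lambda\le2$, the disturbance energy per unit increase of $a$ is
$$
2+\frac{2(\lambda-1)(100\lambda-81)}{19(39\lambda+37)}\le2+\frac a9 .
$$
During the descent, take $\omega=0$. On the same range, the output energy per unit decrease of $a$ is
$$
2\lambda-\frac{\lambda-d^2}{(\lambda+1)/2+d}\ge2(1+a)-\frac a7 .
$$
Here we used $d\ge1$ and $\lambda-d^2=\lambda(\lambda-1)(100\lambda-81)/(10\lambda+9)^2\le\frac27a$. Integrating these bounds and letting $\gamma_*\to1$ gives the following values.

| $a$ at $t_0$ | Peak of $a$ | Disturbance energy from $t_0$ | Static guarantee | Moving horizon output energy | Bound of Theorem 1 |
|---|---|---|---|---|---|
| $0$ | $0.49$ | $<0.994$ | $1$ | $>1.20$ | $1.25$ |
| $0.5$ | $0.975$ | $<0.990$ | $2.25$ | $>2.83$ | $3$ |

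By Lemma 5 and the ramp approximation in Lemma 6, the strict inequalities carry over to (28) when $\gamma_*$ is close to $1$ and $h$ is then taken small enough. Re-optimization thus exceeds the static guarantee by more than 20% from time zero, and by more than 25% from a later time.

## V. Conclusion

This article has determined the worst-case cost of re-solving the Lagrange dual with a fixed disturbance energy, under exact online minimization. The static guarantees on output energy and constraint satisfaction survive up to a factor $4/3$ from an arbitrary time, and $5/4$ from time zero at rest. Both constants are sharp, with or without the dissipation constraint. Other positive weights cannot improve on $4/3$, and every smooth increasing convex penalty leaves a factor above $5/4$.

Two constants remain open. One is the best factor achievable with a nonlinear penalty. The other is the factor for arbitrary initial states when (7) is imposed and the loss is measured only from time zero; our results place it in $[5/4,4/3]$. Without (7), that factor is $4/3$, since the run of Theorem 2 can be restarted at $x(t_0)$.

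## References

[1] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

[2] C. W. Scherer, H. Chen, and F. Allgöwer, "Disturbance attenuation with actuator constraints by hybrid state-feedback control," in *Proc. 41st IEEE Conf. Decision and Control*, 2002.

[3] H. Chen and C. W. Scherer, "Moving horizon $H_\infty$ control with performance adaptation for constrained linear systems," *Automatica*, vol. 42, 2006.

[4] H. Chen, X. Gao, and H. Wang, "An improved moving horizon $H_\infty$ control scheme through Lagrange duality," *Int. J. Control*, vol. 79, 2006.

[5] W. Wu, L. Guo, N. Li, and H. Chen, "Data-driven $H_\infty$ predictive control for constrained systems: a Lagrange duality approach," arXiv:2412.18831, 2024.

[6] N. Li, I. Kolmanovsky, and H. Chen, "Data-driven predictive control with adaptive disturbance attenuation for constrained systems," arXiv:2403.14935, 2024.

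[7] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator I-A: Signal bound finite horizon solution," arXiv:2601.10867, 2026.

[8] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator I-B: Signal bound convergence and steady-state," arXiv:2601.10868, 2026.

[9] G. Didinsky and T. Başar, "Design of minimax controllers for linear systems with non-zero initial states under specified information structures," *Int. J. Robust Nonlinear Control*, vol. 2, 1992.

[10] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.
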